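# On the Staircase Convergence of Block-Counter Preconditioned GMRES for PDE-Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai's block-counter-diagonal and block-counter-triangular preconditioners for distributed Poisson control require only mass matrix solves. We ask how they perform when the regularization parameter is fixed and the mesh size $h$ tends to zero. We treat multilinear elements on uniform meshes of the unit square and cube, with Dirichlet conditions and unrestarted GMRES in exact arithmetic. The worst-case convergence curve is a staircase: for fixed non-integer $t>0$, the relative residual after $\lfloor tT\rfloor$ steps with the triangular preconditioner, or $\lfloor 3tT\rfloor$ steps with the diagonal one, is $h^{2\lfloor t\rfloor+o(1)}$. Here $T=(15/\pi)h^{-2}$ on the cube and $T=(12\kappa/\pi)h^{-2}/\sqrt{\log\log(1/h)}$ on the square, where $\kappa$ is the Landau–Ramanujan constant. On the square, the worst-case iteration count for a fixed tolerance is $o(h^{-2})$, and its leading term depends on neither the tolerance nor the regularization parameter. On rectangles whose squared aspect ratio is a quadratic irrational, sufficiently small tolerances require order $h^{-2}$ steps. All results are asymptotic.

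*Mathematics subject classification:* 65F08, 65F10, 11N37.

*Key words:* PDE-constrained optimization, GMRES method, Preconditioner, Worst-case convergence, Sums of squares.

## 1. Introduction

A standard test for block preconditioners is the distributed control problem

$$\min_{u,f}\ \tfrac12\|u-u_*\|_2^2+\beta\|f\|_2^2\quad\text{subject to}\quad-\nabla^2u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega, \tag{1.1}$$

where $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, $\beta>0$, and $u_*$ is the desired state. A Galerkin discretization with mass matrix $M$ and stiffness matrix $K$, both symmetric positive definite of order $m$, gives

$$A\mathbf x\equiv\begin{pmatrix}2\beta M&0&-M\\0&M&K\\-M&K&0\end{pmatrix}\mathbf x=\begin{pmatrix}\mathbf 0\\ \mathbf b\\ \mathbf d\end{pmatrix}. \tag{1.2}$$

Bai [2] proposed two preconditioners that avoid all solves with $K$:

$$P_{BCD}=\begin{pmatrix}0&0&-M\\0&M&0\\-M&0&0\end{pmatrix},\qquad P_{BCT}=\begin{pmatrix}0&0&-M\\0&M&K\\-M&K&0\end{pmatrix}.$$

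Related preconditioners appear in [13, 19]. If elliptic solves are allowed, convergence independent of $h$ and $\beta$ is possible [14].

**Theorem 1.1.** (Theorems 2.1 and 3.1 in [2]) *Let $v_1,\dots,v_m$ be the eigenvalues of $(M^{-1}K)^2$. The eigenvalues of $P_{BCD}^{-1}A$ are the numbers $1+\zeta$ with $\zeta^3=2\beta v_l$. Those of $P_{BCT}^{-1}A$ are $1$ and $1+2\beta v_l$.*

Zhang and Huang [20] enclosed these spectra in ellipses. They obtained convergence factors below one when $\beta\max_l v_l$ is below a fixed constant, which requires $\beta=O(h^4)$. For fixed $\beta$, the usual Chebyshev argument [15], applied on $[0,2\beta\max_l v_l]$, gives $O(h^{-2}\log(1/h))$ steps for any tolerance that is a fixed power of $h$.

**Remark 1.1.** The block diagonal matrix used in [20, (2.1)] cannot be an eigenvector matrix of $P_{BCD}^{-1}A$, because $P_{BCD}^{-1}A$ is not block diagonal. We work directly with polynomials of the preconditioned matrices and use no eigenvector bounds.

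For $P=P_{BCD}$ or $P_{BCT}$, let $r_k$ be the $k$-th residual of unrestarted GMRES for the left-preconditioned system, in exact arithmetic. The worst-case relative residual is

$$R_k(P)=\max_{r_0\ne0}\frac{\|r_k\|_2}{\|r_0\|_2}=\max_{\|r_0\|_2=1}\ \min_{\deg p\le k,\ p(0)=1}\|p(P^{-1}A)r_0\|_2 .$$

In this paper we determine the shape of the curve $k\mapsto R_k(P)$ when $\beta$ is fixed and $h\to0$. We take $\Omega=(0,1)^d$ and multilinear ($Q_1$) elements on a uniform mesh. Put

$$T=\frac{12\kappa}{\pi}\,\frac{h^{-2}}{\sqrt{\log\log(1/h)}}\quad(d=2),\qquad\qquad T=\frac{15}{\pi}\,h^{-2}\quad(d=3), \tag{1.3}$$

where $\kappa=2^{-1/2}\prod_{p\equiv3\,(4)}(1-p^{-2})^{-1/2}=0.764\ldots$, the product being over primes. We prove that, for every fixed non-integer $t>0$,

$$R_{\lfloor 3tT\rfloor}(P_{BCD})=h^{2\lfloor t\rfloor+o(1)},\qquad R_{\lfloor tT\rfloor}(P_{BCT})=h^{2\lfloor t\rfloor+o(1)}. \tag{1.4}$$

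Thus long plateaus alternate with abrupt drops by a factor $h^{2+o(1)}$, at times whose leading term does not involve $\beta$. On the square, the first plateau is asymptotically complete stagnation. For tolerances that are powers of $h$, the Chebyshev count is too large by at least a factor of order $\log(1/h)$.

The reason is that both preconditioners square $M^{-1}K$. Residual polynomials then act as even polynomials in the Laplace eigenvalues, and at degree about $h^{-2}$ their zeros near the origin are spaced like the integers. A drop occurs whenever there are enough zeros to place one more at each of the low continuous eigenvalues, which are $\pi^2$ times sums of $d$ squares.

The closest earlier results known to us are of two kinds. Campbell, Ipsen, Kelley and Meyer [7] bound GMRES for finitely many eigenvalue clusters by placing zeros at their centers. Here the number of relevant clusters grows as $h\to0$, and we also prove matching lower bounds. Beckermann and Kuijlaars [4, 5] estimate the $m$-th root of the conjugate gradient error from the limiting eigenvalue distribution, and prove sharpness under a separation condition. The $m$-th root of a power of $h$ tends to one, so that theory does not detect (1.4). Our use of a rapidly decaying multiplier, together with a comparison of degree and zero density, is borrowed from the theory of entire functions of exponential type [6].

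We need the following published results. Let $r_d(s)$ be the number of representations of $s$ as a sum of $d$ squares of integers.

**Theorem 1.2.**

1. (Hooley [11]; see [3, §1.2]) *For fixed $\theta\in(7/12,1)$, the proportion of integers $s$ with $|s-u|\le u^\theta$ for which $r_2(s)>0$ is asymptotic to $\kappa/\sqrt{\log u}$ as $u\to\infty$.*
2. (Shiu [16]) *If $\chi$ is multiplicative and $0\le\chi\le1$, then for large $u$ and $u^{1/3}<v\le u$,*
$$\sum_{u-v<s\le u}\chi(s)\le\frac{Cv}{\log u}\exp\Big(\sum_{p\le u,\ p\text{ prime}}\frac{\chi(p)}p\Big).$$
3. (Legendre, Gauss, Siegel; see [9, 17]) *We have $r_3(4s)=r_3(s)$, and $r_3(s)=0$ exactly when $s=4^a(8b+7)$. If $s\not\equiv0,4,7\pmod 8$, then $r_3(s)\ge cs^{1/3}$ with an absolute constant $c>0$.*

**Theorem 1.3.** (Ax [1]) *Let $y_1,\dots,y_r$ be holomorphic germs at $0\in\mathbb C$ that vanish at $0$ and are linearly independent over $\mathbb Q$. Then $\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb C$. In particular, if the $y_l$ are algebraic functions, the $e^{y_l}$ are algebraically independent.*

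**Theorem 1.4.** (A special case of Theorem 2 in Habegger [10]) *Let $\mathcal X$ be the zero set in $[0,1]^r$ of a function that is real analytic near $[0,1]^r$. Let $\mathcal X^{\rm alg}$ be the union of its connected semi-algebraic subsets of positive dimension. For each $\epsilon>0$ there are $\lambda_0$ and $C$ such that, for every integer $n\ge1$, at most $Cn^\epsilon$ points of $[0,1]^r\cap n^{-1}\mathbb Z^r$ have distance less than $n^{-\lambda_0}$ from $\mathcal X$ and at least $n^{-2}$ from $\mathcal X^{\rm alg}$. Distances are in the maximum norm.*

The paper is organized as follows. Section 2 proves (1.4) and derives the iteration counts. Section 3 treats a fixed desired state and irrational rectangles, and discusses the asymptotic nature of the results. Section 4 concludes.

## 2. Fine-Mesh Convergence Analysis for the Preconditioned GMRES

Throughout, $n=1/h$ is a sufficiently large integer and $\ell=\log n$. Positive constants $c,C$ may depend on $d,\beta,t$ and fixed auxiliary parameters, but not on $n$. We write $\imath$ for the imaginary unit and set

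$$\rho(u)=\begin{cases}\kappa/\sqrt{\log u},&d=2,\\ 5/6,&d=3,\end{cases}\qquad\delta=\rho(\ell),\qquad L=\frac{12dn^2}{\pi^2}.$$

Then $T=\pi\delta L/2$. The intervals $I_i=[u_i,u_{i+1})$ with $u_i=i^4$ are called *windows*. Their length $|I_i|$ is of order $u_i^{3/4}$.

### 2.1. The Spectrum of $M^{-1}K$

The one-dimensional mass and stiffness matrices are $\frac h6\operatorname{tridiag}(1,4,1)$ and $\frac1h\operatorname{tridiag}(-1,2,-1)$. Hence the tensor product sine vectors $\mathbf e_j$, $j\in\{1,\dots,n-1\}^d$, form an orthonormal eigenbasis of both $M$ and $K$. The symmetric matrix $H=M^{-1}K$ satisfies $H\mathbf e_j=\pi^2x_j\mathbf e_j$, where

$$x_j=n^2\sum_{p=1}^d\varphi(j_p/n),\qquad\varphi(u)=\frac6{\pi^2}\,\frac{1-\cos\pi u}{2+\cos\pi u}. \tag{2.1}$$

Let $\Sigma\subset(0,L)$ be the set of distinct values $x_j$. On $[0,1]$ we have $cu^2\le\varphi(u)\le Cu^2$ and $0\le\varphi'(u)\le Cu$. With $s_r(j)=\sum_pj_p^r$, Taylor expansion gives

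$$x_j=s_2+\frac{\pi^2}{12}s_4h^2+\frac{\pi^4}{360}s_6h^4+O(s_2^4h^6).$$

Call $\{x_j:s_2(j)=s\}$ the *cluster* of $s$. For $s=O(n^{1/3})$ the expansion has three consequences.

- **(C1)** The cluster of $s$ lies in $(s,\,s+Cs^2h^2]$. In particular, $\min\Sigma>1$.
- **(C2)** Points of one cluster with different $s_4$ are at least $h^2/2$ apart.
- **(C3)** If $j'$ is not a permutation of $j$, then $|x_j-x_{j'}|\ge ch^4$. Indeed, $s_2,s_4,s_6$ determine $j$ up to order.

Let $\mathcal S_J$ be the set of integers $s$ such that $s_4(j)$ takes at least $J$ values on the positive integer solutions of $s_2(j)=s$. This set does not depend on $n$.

**Lemma 2.1.** *For each fixed $J\ge1$, we have $\#(\mathcal S_J\cap I_i)\sim\rho(u_i)|I_i|$ as $i\to\infty$.*

*Proof.* Let $d=2$. Subdividing $I_i$ and using Theorem 1.2(1) with $\theta=2/3$ shows that $I_i$ contains $(1+o(1))\rho(u_i)|I_i|$ sums of two squares. Since $s_2,s_4$ determine an unordered pair, those outside $\mathcal S_J$ have $r_2(s)<8J$.

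Put $\chi(s)=4/r_2(s)$ if $r_2(s)>0$, and $\chi(s)=0$ otherwise. This function is multiplicative, with values in $[0,1]$. It equals $1/2$ at primes $p\equiv1\pmod4$ and $0$ at primes $p\equiv3\pmod4$. Hence $\sum_{p\le u}\chi(p)/p=\frac14\log\log u+O(1)$. By Theorem 1.2(2), the number of exceptions is at most $2J\sum_{s\in I_i}\chi(s)\le C|I_i|(\log u_i)^{-3/4}$, which is negligible.

Let $d=3$. By Theorem 1.2(3), the proportion of sums of three squares in $I_i$ tends to $1-\frac18\sum_{a\ge0}4^{-a}=5/6$. Fix $a$. Each such sum $s$ not divisible by $4^a$ has at least $c_as^{1/3}$ representations, of which $O(s^{1/10})$ have a zero entry. The integers $\xi=3j_1^2-s$ and $\xi'=3j_2^2-s$ satisfy

$$2(\xi^2+\xi\xi'+\xi'^2)=9s_4-3s^2\le6s^2.$$

By the divisor bound for this quadratic form, $O(s^{1/10})$ representations share any one value of $s_4$. Thus $s\in\mathcal S_J$ once $s$ is large. The multiples of $4^a$ have density $4^{-a}$, and $a$ is arbitrary. □

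Higher in the spectrum the clusters overlap. Exact coincidences can be studied through vanishing sums of roots of unity, as is done for discrete tori in [18], but we need quantitative separation. Given $\lambda$, call $x\in\Sigma$ *isolated* if all other points of $\Sigma$ are at distance at least $h^\lambda$ from it. The next proof follows the idea of Habegger's application of Theorem 1.4 to small sums of roots of unity.

**Lemma 2.2.** *There is a constant $\lambda$ with the following properties. Every point of $\Sigma\cap[0,n^{1/3}]$ is isolated. For each $\eta\in(0,1)$ there are $c,i_0$ such that every window with $i\ge i_0$ and $u_i\le(1-\eta)L$ contains at least $c\,u_i^{d/2-1}|I_i|$ isolated points.*

*Proof.* For $1\le d'\le d$, let $\mathcal X\subset[0,1]^{2d'}$ be the zero set of

$$\Phi(a,b)=\sum_{p=1}^{d'}\varphi(a_p)-\sum_{q=1}^{d'}\varphi(b_q).$$

*Step 1: each point of $\mathcal X^{\rm alg}$ has $a_p=b_q$ for some $p,q$.* This condition is closed. By the curve selection lemma, it suffices to verify it at a point $w(0)=(a,b)$ of a nonconstant analytic semi-algebraic arc $w(\cdot)$ in $\mathcal X$.

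Choose a basis $y_1,\dots,y_r$ of the $\mathbb Q$-span of the coordinates of $w-w(0)$, scaled so that $w=w(0)+\sum_ly_l\mathbf v_l$ with nonzero integer vectors $\mathbf v_l$. The function $\Phi(w(0)+\sum_ly_l\mathbf v_l)$ is rational in the $e^{\imath\pi y_l}$. By Theorem 1.3 this rational function is zero. Hence $\Phi(w(0)+\zeta\mathbf v_1)$ vanishes identically as a meromorphic function of $\zeta$.

The poles of $\varphi$ in the upper half-plane are $1+2\mathbb Z+\imath\vartheta$, where $\cosh\pi\vartheta=2$. They are simple and have a common residue. Since $\varphi$ is even, every nonconstant term of $\Phi(w(0)+\zeta\mathbf v_1)$ has the form $\varphi(\pm a_p+v\zeta)$ or $-\varphi(\pm b_q+v'\zeta)$ with $v,v'>0$. Terms of the same kind cannot cancel at a pole in the upper half-plane. So two terms of different kinds share such a pole. Comparing imaginary parts gives $v=v'$, and comparing real parts gives $a_p\equiv\pm b_q\pmod2$. As both numbers lie in $[0,1]$, they are equal.

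*Step 2: near coincidences are rare.* Suppose that $|x_j-x_{j'}|<h^\lambda$ and that $j'$ is not a permutation of $j$. Taking $\lambda\ge5$, we get $x_j>n^{1/3}$ from (C3). This proves the first assertion.

Cancel the common entries of the multisets $j$ and $j'$, and divide the remaining entries by $n$. We obtain a point $(a,b)\in[0,1]^{2d'}$ with $|\Phi(a,b)|<h^\lambda$ and $|a_p-b_q|\ge h$ for all $p,q$. By Step 1 its distance from $\mathcal X^{\rm alg}$ is at least $h/2$. The Łojasiewicz inequality $\operatorname{dist}(\cdot,\mathcal X)\le C|\Phi|^c$ (see [10, Theorem 8]) shows that Theorem 1.4, with $\epsilon=1/20$, applies to this point if $\lambda$ is a large enough constant. Hence there is a set $Z$ of $O(n^{1/20})$ integers such that every such $j$ has an entry in $Z$.

*Step 3: counting.* Write $u=u_i$, and extend (2.1) to a function $x(\xi)$ on $[0,n]^d$. Let $D$ be the set where $x(\xi)$ lies in the middle third of $I_i$. The map $\xi_p\mapsto n^2\varphi(\xi_p/n)$ has Jacobian at most $Cu^{d/2}$ on $D$. It maps $D$ onto a slab of $[0,L/d]^d$ whose volume is at least $cu^{d-1}|I_i|$, because $u\le(1-\eta)L$. Thus $\operatorname{vol}D\ge cu^{d/2-1}|I_i|$.

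Near $D$ we have $|\nabla x|\le C\sqrt u=o(|I_i|)$. Rounding the points of $D$ therefore gives at least $\operatorname{vol}D$ integer points $j$ with $x(j)\in I_i$. Discard the $O(u^{(d-1)/2})$ points with an entry $0$ or $n$. If $u_{i+1}>n^{1/3}$, also discard the $O(n^{1/20}u^{(d-1)/2})$ points with an entry in $Z$. Both numbers are $o(u^{d/2-1/4})$, hence negligible. By Step 2 the remaining $x_j$ are isolated, and each value occurs at most $d!$ times. □

### 2.2. Even Polynomials on the Spectrum

For a finite multiset $Y\subset(0,\infty)$ and a finite positive measure $\nu$ of compact support in $[0,\infty)$, put

$$W_Y(z)=\prod_{y\in Y}\Big(1-\frac{z^2}{y^2}\Big),\qquad U_\nu(z)=\int\log\Big|1-\frac{z^2}{y^2}\Big|\,d\nu(y).$$

Let $\nu_r$ be the probability measure with density $2/(\pi\sqrt{r^2-y^2})$ on $[0,r)$. Its potential is twice the Green function of the complement of $[-r,r]$. Consequently, for fixed $\theta<1$,

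$$U_{\nu_r}\ge0\ \text{ on }\mathbb C,\qquad U_{\nu_r}(z)\le C|\operatorname{Im}z|/r\quad\text{if }|\operatorname{Re}z|\le\theta r. \tag{2.2}$$

**Lemma 2.3.** *Suppose that $\Delta(y)=\#(Y\cap[0,y])-\nu[0,y]$ satisfies*

$$|\Delta(y)|\le C(\delta y)^{3/4}\qquad(y>0). \tag{2.3}$$

*Then $\big|\log|W_Y(z)|-U_\nu(z)\big|\le C'(\delta|z|)^{4/5}$ whenever $|\operatorname{Im}z|\ge1/\delta$.*

*Proof.* By scaling and symmetry, assume $\delta=1$ and $\operatorname{Re}z\ge0$. Integration by parts bounds the difference by

$$C\int_0^\infty y^{3/4}\frac{2|z|^2}{y\,|y^2-z^2|}\,dy.$$

The ranges $y<|z|/2$ and $y>2|z|$ contribute $O(|z|^{3/4})$. On the remaining range, $|y+z|\ge|z|$ and $\int dy/|y-z|\le C\log(2+|z|)$. It contributes $O(|z|^{3/4}\log(2+|z|))$. □

For $0<\eta<1/10$ we use the notation

$$X=\ell^{1+\eta},\qquad\gamma_0=1-\eta/2,\qquad\gamma=1-\eta/4.$$

Then $9/10<\gamma_0<\gamma<1$ and $(\delta X)^{\gamma_0}/\ell\to\infty$. The next lemma is a standard construction of fast decreasing polynomials; compare [12].

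**Lemma 2.4.** *There is an even polynomial $G$ with only real zeros such that $G(0)=1$, $\deg G\le2\eta T$, and*

$$|G(x)|\le\min\{1,\ e^{1-c(\delta x)^\gamma}\}\qquad(0\le x\le L).$$

*Proof.* Let $N_l=2\lfloor a\delta L\,l^{-1/\gamma}\rfloor+1$, and define

$$G(L\sin\psi)=\prod_{l\ge1}\frac{\sin N_l\psi}{N_l\sin\psi}.$$

This is an even polynomial with real zeros. Its degree is at most $2a\delta L\sum_l l^{-1/\gamma}\le2\eta T$ for a small constant $a>0$. On $[0,L]$ the $l$-th factor has modulus at most $\min\{1,L/(N_lx)\}$. Since $N_l\ge a\delta L\,l^{-1/\gamma}$, this is at most $1/e$ for all $l\le(a\delta x/e)^\gamma$. □

Put $z_0=\imath/(\pi^2\sqrt{2\beta})$. An even polynomial with only real zeros and value $1$ at the origin has value at least $1$ at $z_0$.

**Lemma 2.5.** *Let $t>0$ be a non-integer. There is a real even polynomial $F$ of degree at most $2tT-2$ with $F(z_0)=1$ and*

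$$\max_{x\in\Sigma}x^3|F(x)|\le h^{2\lfloor t\rfloor-o(1)}.$$

*Proof.* If $t<1$, take $\eta<t$ and $F=G/G(z_0)$. The maximum is then $O(\delta^{-3})=h^{-o(1)}$.

If $t>1$, choose $\eta$ with $(1+6\eta)\lfloor t\rfloor<t$. We construct an even polynomial $F_1$ with only real zeros such that

$$F_1(0)=1,\qquad \deg F_1\le2(1+6\eta)T,\qquad \max_{x\in\Sigma} x^3|F_1(x)|\le h^{2-o(1)}.$$

Then $F=(F_1/F_1(z_0))^{\lfloor t\rfloor}$ has the required properties.

Let $N=\lfloor(1+4\eta)T\rfloor$ and $\nu=N\nu_{(1+\eta)L}$. On $[0,L]$ the density of $\nu$ lies between $(1+2\eta)\delta$ and $C\delta$. Start with the nodes $y_l$ defined by $\nu[0,y_l]=l$, $1\le l\le N$. They satisfy $|\Delta(y)|\le\min\{1,C\delta y\}$.

Put $X_0=\ell^{1-\eta}$. A window meeting $[X_0,X]$ contains at least $(1+2\eta)\delta|I_i|-1$ nodes. By Lemma 2.1 it contains at most $(1+\eta)\delta|I_i|$ points of $\mathcal S_1$, since $(1-\eta)^{-1/2}<1+\eta$. Move nodes within each such window so that they cover all these points, and call the resulting multiset $Y$. This changes $\Delta(y)$ by $O(\delta y^{3/4})$, so (2.3) holds. By Lemma 2.3 and (2.2),

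$$|W_Y(x)|\le|W_Y(x+\imath/\delta)|\le\exp\big(C(1+\delta x)^{4/5}\big)\qquad(0\le x\le L).$$

Define

$$F_1(z)=W_Y(z)\,G(z)\prod_{1\le s\le X_0}(1-z^2/s^2),$$

where $s$ runs over the integers. This polynomial has the stated degree bound and vanishes on $\mathcal S_1\cap[1,X]$. The logarithm of the modulus of the last product is at most $2X_0\log(1+x)$. This is $o(\ell)$ for $x\le\ell^2$ and $o((\delta x)^\gamma)$ for $x>\ell^2$. Hence, uniformly on $[0,L]$,

$$\log|F_1(x)|\le o(\ell)-c(\delta x)^\gamma. \tag{2.4}$$

For $x\ge X$, (2.4) gives $x^3|F_1(x)|\le h^3$. On $[0,X]$, (2.4) and Bernstein's inequality for $[-L,L]$ give $|F_1'|\le C\delta h^{-o(1)}$. By (C1), each $x\in\Sigma\cap[0,X]$ is within $CX^2h^2$ of a zero of $F_1$ in $[0,X]$. Since $X=h^{-o(1)}$, the claim follows. □

The converse holds for all even polynomials of the given degree.

**Lemma 2.6.** *Let $t>0$. There are a set $Y\subset\Sigma\cap[c/\delta,\infty)$ and weights $\omega_y>0$, with $\sum_{y\in Y}\omega_y(\delta y)^a\le C_a$ for each $a\ge0$, such that every even polynomial $F$ of degree at most $2tT$ satisfies*

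$$|F(z_0)|\le h^{-2\lfloor t\rfloor}\sum_{y\in Y}\omega_y|F(y)|. \tag{2.5}$$

*If $d=2$ and $t<1$, then also*

$$|F(z_0)|\le|F(x)|+C\sqrt\delta\sum_{y\in Y}\omega_y|F(y)|\qquad(0\le x\le\delta^{-1/2}). \tag{2.6}$$

*Proof.* Put $J=\lfloor t\rfloor+1$, and choose $\eta$ with $t+2\eta<J(1-2\eta)^2$. Let

$$N=\lfloor(t+2\eta)T\rfloor,\qquad\nu=\frac N{\eta L}\int_{(1-2\eta)L}^{(1-\eta)L}\nu_r\,dr.$$

This measure has mass $N$ and is supported in $[0,(1-\eta)L]$. Its density is at most $C\delta$ everywhere, and at most $J(1-2\eta)\delta$ on $[0,n]$.

*Step 1: choice of nodes.* Fix a large constant $i_0$. From each window with $i\ge i_0$ we select

$$m_i=\lfloor\nu[0,u_{i+1}]\rfloor-\lfloor\nu[0,u_i]\rfloor\le\nu(I_i)+1$$

distinct points of $\Sigma$, as follows.

1. If $u_i\le X$, then $\delta\le(1+\eta)\rho(u_i)$, so Lemma 2.1 gives $m_i\le J\,\#(\mathcal S_J\cap I_i)$. By (C1) and (C2), we can select the points with at most $J$ in each cluster and with mutual distances at least $h^2/2$.
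2. If $X<u_i\le\ell^{10}$, then $\delta\le\sqrt{10}\,\rho(u_i)$, so $m_i\le4J\,\#(\mathcal S_{4J}\cap I_i)$. We select in the same way, with at most $4J$ points in each cluster.
3. If $\ell^{10}<u_i\le(1-\eta)L$, then $m_i\le C\delta|I_i|+1=o(u_i^{d/2-1}|I_i|)$. For $d=2$ this uses $\delta\to0$. We select isolated points by Lemma 2.2.

In later windows $m_i=0$. Let $Y$ be the selected set, and write $W=W_Y$. All points of $Y$ are isolated, and $\#Y=N-O(1)>(t+\eta)T$.

If $m_i>0$, then $\nu[0,u_{i+1}]\ge1$. Hence $\min Y\ge c_0/\delta$ for a constant $c_0\in(0,1]$. By construction $|\Delta(y)|\le C(1+\delta y^{3/4})$, and $|\Delta(y)|\le C\delta y$ for $y<c_0/\delta$. Thus (2.3) holds.

*Step 2: a lower bound for $W'$.* For $y\in Y$, factorization of $W$ gives

$$|W'(y)|=\delta\,|W(y+\imath/\delta)|\,e^{-\mathcal E(y)},\qquad\mathcal E(y)=\frac12\sum_{y'\in Y\cup(-Y),\ y'\ne y}\log\Big(1+\frac1{\delta^2(y-y')^2}\Big).$$

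We claim that

$$\mathcal E(y)\le2(J-1)\ell+C(\delta y)^{\gamma_0}. \tag{2.7}$$

Call $y'$ *near* if $|y-y'|<c_1/\delta$, where $c_1\le c_0/2$ is a small constant. By (2.3) and the density bound, the interval $y+[l,l+1]/\delta$, $l\in\mathbb Z$, contains at most $C(\delta y+|l|)^{3/4}$ points of $Y\cup(-Y)$. Each of them that is not near contributes at most $C/(1+l^2)$. So the points that are not near contribute $O(\delta y)^{3/4}$ in total, and there are at most $C(\delta y)^{3/4}$ near points.

Suppose a near point $y'$ exists. The consecutive windows from the one containing $y$ to the one containing $y'$ hold at least two nodes, so their union has $\nu$-measure at least $1$. Its length is at most $c_1/\delta+Cy^{3/4}$. For small $c_1$ this forces $\delta y^{3/4}\ge c$, that is, $1/\delta\le C(\delta y)^3$. Therefore

$$\mathcal E(y)\le C(\delta y)^{4/5}+\sum_{y'\text{ near},\ 0<|y-y'|<1/2}\log\frac1{|y-y'|}.$$

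We bound the last sum in three ranges.

- If $y\le X/2$, it involves only the cluster of $y$, and is at most $(J-1)(2\ell+\log2)$.
- If $X/2<y\le\ell^{10}/2$, it is likewise at most $4J(2\ell+\log2)\le C(\delta y)^{\gamma_0}$.
- If $y>\ell^{10}/2$, isolation bounds it by $C(\delta y)^{3/4}\lambda\ell\le C(\delta y)^{9/10}$.

This proves (2.7). Lemma 2.3 and $U_\nu\ge0$ now yield

$$|W'(y)|\ge\delta\,h^{2(J-1)}\exp\big(-C(\delta y)^{\gamma_0}\big). \tag{2.8}$$

*Step 3: interpolation.* Since $\deg(FG)<2\#Y$, Lagrange's formula gives

$$(FG)(z)=\sum_{y\in Y\cup(-Y)}\frac{W(z)\,F(y)G(y)}{W'(y)(z-y)}.$$

Let $|z|\le c_0/(2\delta)$ or $z=z_0$. Then $|z-y|\ge c_0/(2\delta)$ for every node. With $b=\max\{1,|z_0|\}$, Lemma 2.3 and (2.2) give $|W(z)|\le W(\imath b/\delta)\le C$. From (2.8), Lemma 2.4 and $\gamma>\gamma_0$ we obtain

$$|(FG)(z)|\le h^{-2(J-1)}\sum_{y\in Y}\omega_y|F(y)|,\qquad\omega_y=Ce^{-c(\delta y)^\gamma}. \tag{2.9}$$

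The moment bounds follow from $\#(Y\cap[0,y])\le C\delta y$, and (2.5) follows from $G(z_0)\ge1$.

If $d=2$ and $t<1$, then $J=1$ and $\delta\to0$. Both $z_0$ and $x$ lie in the disc $|z|\le c_0/(4\delta)$. By (2.9) and Cauchy's estimate,

$$|(FG)(z_0)-(FG)(x)|\le C\delta\,|z_0-x|\sum_{y\in Y}\omega_y|F(y)|.$$

Since $|G(x)|\le1\le G(z_0)$, this gives (2.6). □

Put $V=2\beta H^2$. The substitution $F(z)=q(2\beta\pi^4z^2)$ matches polynomials $q$ with even polynomials $F$ of twice the degree, and

$$q(V)\mathbf e_j=F(x_j)\mathbf e_j,\qquad q(-1)=F(z_0). \tag{2.10}$$

**Corollary 2.1.** *Let $t>0$ be a non-integer.*

1. *There is a real polynomial $q$ with $\deg q\le tT-1$, $q(-1)=1$ and $\|H^3q(V)\|_2\le h^{2\lfloor t\rfloor-o(1)}$.*
2. *There is a unit vector $\mathbf w$ such that $\|q(V)\mathbf w\|_2\ge ch^{2\lfloor t\rfloor}|q(-1)|$ whenever $\deg q\le tT$.*
3. *If $d=2$ and $t<1$, there are a unit vector $\mathbf w$ and a number $x_*\to\infty$ such that, uniformly for $\deg q\le tT$,*
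$$\|H^lq(V)\mathbf w\|_2\ge(1-o(1))\,x_*^l\,|q(-1)|,\qquad l=0,1,2.$$

*Proof.* Part 1 is Lemma 2.5. For $y\in\Sigma$, let $\mathbf e(y)$ be one of the $\mathbf e_j$ with $x_j=y$.

For part 2, let $\mathbf v=\sum_{y\in Y}\omega_y^{1/2}\mathbf e(y)$. By (2.5) and the Cauchy–Schwarz inequality, $h^{2\lfloor t\rfloor}|q(-1)|\le\|\mathbf v\|_2\|q(V)\mathbf v\|_2$. Since $\|\mathbf v\|_2\le C$, we may take $\mathbf w=\mathbf v/\|\mathbf v\|_2$.

For part 3, let $x_*$ be the largest point of $\Sigma\cap[0,\delta^{-1/2}]$. Then $x_*\to\infty$ by (C1), and $x_*<\min Y$. With the constant of (2.6), put

$$\mathbf v=\mathbf e(x_*)+\sum_{y\in Y}(C\sqrt\delta\,\omega_y)^{1/2}\mathbf e(y).$$

Then $\|\mathbf v\|_2\to1$, and (2.6) gives $|q(-1)|\le\|\mathbf v\|_2\|q(V)\mathbf v\|_2$. All eigenvalues of $H$ present in $\mathbf v$ exceed $x_*$, so normalizing $\mathbf v$ finishes the proof. □

### 2.3. Convergence with $P_{BCD}$

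Direct multiplication gives

$$P_{BCD}^{-1}A=I+E,\qquad E=\begin{pmatrix}0&-H&0\\0&0&H\\-2\beta I&0&0\end{pmatrix},\qquad E^3=\operatorname{diag}(V,V,V).$$

Thus $E$ is 3-cyclic. Reducing a Krylov method for a $p$-cyclic matrix to its $p$-th power is a known device; see [8].

**Theorem 2.1.** *Let (1.2) arise from $Q_1$ elements on the uniform mesh of $(0,1)^d$, $d\in\{2,3\}$, with Dirichlet conditions. Fix $\beta>0$ and a non-integer $t>0$, and let $k=\lfloor3tT\rfloor$. Then, as $h\to0$,*

$$c\,h^{2\lfloor t\rfloor}\le R_k(P_{BCD})\le h^{2\lfloor t\rfloor-o(1)}.$$

*If $d=2$ and $t<1$, then $R_k(P_{BCD})\to1$.*

*Proof.* Take $q$ from Corollary 2.1(1), and put $p(\zeta)=q((\zeta-1)^3)$. Then $p(0)=1$, $\deg p\le k$, and $p(I+E)=\operatorname{diag}(q(V),q(V),q(V))$. Since $H\ge I$, the upper bound follows.

Conversely, every polynomial $p$ with $\deg p\le k$ and $p(0)=1$ can be written as

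$$p(1+\zeta)=q_0(\zeta^3)+\zeta q_1(\zeta^3)+\zeta^2q_2(\zeta^3),$$

where $\deg q_l\le tT$ and $q_0(-1)-q_1(-1)+q_2(-1)=1$. For $r_0=(\mathbf 0,\mathbf w,\mathbf 0)$ we have

$$p(I+E)r_0=\big(-Hq_1(V)\mathbf w,\ \ q_0(V)\mathbf w,\ \ 2\beta Hq_2(V)\mathbf w\big). \tag{2.11}$$

Some $|q_l(-1)|$ is at least $1/3$, so Corollary 2.1(2) gives the lower bound.

For the last assertion, take $r_0=(\mathbf 0,\mathbf 0,\mathbf w)$ with $\mathbf w$ from Corollary 2.1(3). Then

$$\|p(I+E)r_0\|_2^2=\sum_{l=0}^2\|H^lq_l(V)\mathbf w\|_2^2\ge(1-o(1))\sum_{l=0}^2x_*^{2l}|q_l(-1)|^2\ge\frac{1-o(1)}{1+x_*^{-2}+x_*^{-4}},$$

by the Cauchy–Schwarz inequality. The right side tends to $1$, and $R_k\le1$. □

### 2.4. Convergence with $P_{BCT}$

In this case

$$P_{BCT}^{-1}A=I+\widetilde E,\qquad\widetilde E=\begin{pmatrix}V&0&0\\2\beta H&0&0\\-2\beta I&0&0\end{pmatrix}.$$

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, but with $k=\lfloor tT\rfloor$,*

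$$c\,h^{2\lfloor t\rfloor}\le R_k(P_{BCT})\le h^{2\lfloor t\rfloor-o(1)}.$$

*If $d=2$ and $t<1$, then $R_k(P_{BCT})\to1$.*

*Proof.* Take $q$ from Corollary 2.1(1), and put $p(\zeta)=(1-\zeta)q(\zeta-1)$. Then $p(0)=1$ and $\deg p\le k$. The only nonzero block column of $p(I+\widetilde E)=-\widetilde Eq(\widetilde E)$ is the first, which equals

$$-\begin{pmatrix}V\\2\beta H\\-2\beta I\end{pmatrix}q(V). \tag{2.12}$$

Its norm is at most $C\|H^2q(V)\|_2$, which proves the upper bound.

For any admissible $p$ and $r_0=(\mathbf w,\mathbf 0,\mathbf 0)$, the first block of $p(I+\widetilde E)r_0$ is $q(V)\mathbf w$, where $q(\zeta)=p(1+\zeta)$ and $q(-1)=1$. Parts 2 and 3 of Corollary 2.1 give the remaining assertions. □

Let $k(\varepsilon)=\min\{k:R_k(P)\le\varepsilon\}$. Put $\sigma=3$ for $P_{BCD}$ and $\sigma=1$ for $P_{BCT}$.

**Corollary 2.2.** *For the discretization of Theorem 2.1 and fixed $\beta>0$, the following hold as $h\to0$.*

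1. *If $\alpha>0$ is fixed and is not an even integer, then $k(h^\alpha)\sim\lceil\alpha/2\rceil\,\sigma T$.*
2. *If $d=2$, then for every fixed $\varepsilon\in(0,1)$,*
$$k(\varepsilon)\sim\frac{12\kappa\sigma}{\pi}\,\frac{h^{-2}}{\sqrt{\log\log(1/h)}}.$$
3. *If $d=3$, then $\limsup_{h\to0}h^2k(\varepsilon)\le15\sigma/\pi$ for every fixed $\varepsilon\in(0,1)$, and*
$$\lim_{\varepsilon\to0}\ \liminf_{h\to0}\ h^2k(\varepsilon)=15\sigma/\pi.$$

*Proof.* The sequence $R_k$ is nonincreasing. Apply Theorems 2.1 and 2.2 with $t$ just below and just above $\lceil\alpha/2\rceil$ for part 1, and just below and just above $1$ for parts 2 and 3. □

**Remark 2.1.** The upper bounds are uniform for $0<\beta\le1$. In Lemma 2.5 the parameter enters only through division by a number that is at least $1$, and the constant arising from (2.12) is bounded for such $\beta$.

## 3. Examples

We give two examples, both treated analytically. The first shows that the staircase occurs for one fixed smooth desired state.

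**Example 3.1.** *In the setting of Theorem 2.1, take $g=0$, $u_*(\xi)=\xi_1\cdots\xi_d$, and a zero initial guess. For either preconditioner and $k=\lfloor\sigma tT\rfloor$, the discrete $L^2$ norm of the preconditioned residual satisfies*

$$h^{d/2}\|r_k\|_2=h^{2\lfloor t\rfloor+o(1)}.$$

*Proof.* Here $\mathbf d=\mathbf 0$, and $\mathbf b$ is $h^d$ times the vector of nodal values of $u_*$. Put $\mathbf w=h^{d/2}M^{-1}\mathbf b$. The eigenvalues of $M$ lie in $[(h/3)^d,h^d]$, so $\|\mathbf w\|_2\le C$. For $1\le a\le n-1$,

$$h\Big|\sum_{l=1}^{n-1}lh\sin(\pi alh)\Big|=\frac h2\cot\frac{\pi ah}2\ge\frac{1-ah}{\pi a}\ge\frac1{2\pi a^2}.$$

Hence $|\mathbf e_j^T\mathbf w|\ge cx_j^{-d}$ for all $j$. In the notation of (2.10), this gives $|F(y)|\le Cy^d\|q(V)\mathbf w\|_2$ on $\Sigma$. By (2.5) and the moment bounds,

$$\|q(V)\mathbf w\|_2\ge c\,\delta^dh^{2\lfloor t\rfloor}|q(-1)|\qquad(\deg q\le tT).$$

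The vector $h^{d/2}r_0$ equals $(\mathbf 0,\mathbf w,\mathbf 0)$ for $P_{BCD}$ and $(H\mathbf w,\mathbf w,\mathbf 0)$ for $P_{BCT}$. The lower bound follows from (2.11) in the first case, and from the first block of the residual in the second. The upper bound follows from Corollary 2.1(1) and the polynomials used in Theorems 2.1 and 2.2. □

The second example shows that the count $o(h^{-2})$ depends on the arithmetic of the square. It fails on rectangles arbitrarily close to it.

**Example 3.2.** *Let $\tau>0$ be a quadratic irrational. Use $Q_1$ elements on the uniform $n\times n$ mesh of $\Omega=(0,1)\times(0,\tau^{-1/2})$, with Dirichlet conditions and fixed $\beta>0$. There are $c,\varepsilon_0>0$ such that, for both preconditioners, all $0<\varepsilon\le\varepsilon_0$ and all large $n$,*

$$cn^2\le k(\varepsilon)\le3n^2.$$

*Proof.* The upper bound is finite termination. For the lower bound we now have

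$$x_j=n^2\big(\varphi(j_1/n)+\tau\varphi(j_2/n)\big),\qquad L=12(1+\tau)n^2/\pi^2.$$

Since $x_j=j_1^2+\tau j_2^2+O(h^2x_j^2)$, Liouville's inequality for $\tau$ gives $|x_j-x_{j'}|\ge c/x_j$ whenever $j'\ne j$ and $x_j\le n^{1/3}$. This replaces (C3).

In Step 1 of Lemma 2.2, the four terms now have coefficients $1,\tau,-1,-\tau$. Terms sharing a pole have the same slope $v$, so their coefficients must sum to zero. As $\tau$ is irrational, this forces $a_1=b_1$ or $a_2=b_2$. In Step 2 we cancel only equal entries in the same position; if one is cancelled, the case $d'=1$ applies. Step 3 is unchanged, with a rectangle in place of $[0,L/2]^2$. So every window with $i\ge i_0$ and $u_i\le(1-\eta)L$ contains at least $c_2|I_i|$ isolated points. Moreover, every isolated point $y$ has distance at least $c(1+y)^{-3\lambda}$ from the rest of $\Sigma$.

Repeat the proof of Lemma 2.6 with $t=1/2$, $\eta=1/20$ and $T=\pi\delta L/2$, where $\delta$ is now a small constant. For small $\delta$ and large $i_0$ we have $m_i\le C\delta|I_i|+1\le c_2|I_i|$. Hence isolated points can be selected in every window with $i\ge i_0$. Each near point contributes $O(\log(2+y))$ to $\mathcal E(y)$, so (2.7) holds with $J=1$. This gives (2.5) and Corollary 2.1(2) with $\lfloor t\rfloor=0$. As in Theorems 2.1 and 2.2, we conclude that $R_k(P)\ge c$ for $k\le T/2$, and $T$ is now of order $n^2$. □

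**Remark 3.1.** For $d=2$, $h=2^{-3}$ and $\beta=10^{-10}$, formula (2.1) gives $\sqrt2\,(2\beta\max_lv_l)^{1/3}\approx0.1022$, in agreement with Table 3.2 of [20]. Our theorems nevertheless do not predict iteration counts on meshes of that size. On the square, $\Sigma$ has fewer than $n^2/2$ points, and $T<n^2/2$ only when $\log\log n>(24\kappa/\pi)^2\approx34$. The two-dimensional constant therefore cannot be observed in computation. On the cube, $T$ is below the corresponding bound $(n^3-n)/6$ once $n\ge29$, but our proofs give no explicit mesh size at which the staircase becomes visible. For these reasons we report no numerical experiments.

## 4. Conclusion

For $Q_1$ discretizations of the Dirichlet control problem on uniform meshes of the unit square and cube, with fixed $\beta$, we have determined the worst-case convergence of exact unrestarted GMRES with $P_{BCD}$ and $P_{BCT}$ as $h\to0$. The residual falls by a factor $h^{2+o(1)}$ at each fixed multiple of $3T$ and of $T$, respectively. The period $T$ is set by the density of sums of two or three squares, and the height of a drop by the splitting of multiple eigenvalues under discretization. The shape of the curve inside a drop, explicit mesh thresholds, and the effect of rounding errors remain open.
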